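# The Price of the Offset in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel methods usually carry an unregularized offset, which amounts to centering the kernel. Since the offset is a single parameter, one expects it to leave learning rates intact. We determine its effect on kernel ridge regression and show that this expectation is false. If the constant function has regularity $\theta$ relative to the kernel, the algorithm with offset saturates at the source exponent $\max\{\theta,1-\theta\}$ instead of $1$. For Matérn kernels the resulting loss is polynomial in the sample size, and we find its exact exponent. For the Gaussian kernel in $d$ variables, the offset multiplies the optimally tuned risk of a generic target in the range of the integral operator by $2^d+o(1)$. Uniformly over kernels, no algorithm that sees only the centered kernel can exploit a source exponent above $1/2$. Finally, we give a different closed-form offset that restores the minimax rate.

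**Keywords:** Centered reproducing kernels; offset; regularized least squares; saturation; minimax optimal rate.

## 1 Introduction

Kernel ridge regression (KRR) and support vector machines are commonly run with an offset. Let $D=\{(x_i,y_i)\}_{i=1}^N$ be drawn independently from a distribution $\rho$ on $X\times\mathbb R$, and let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H_K$. KRR with offset predicts by $f_{D,\lambda}+b_{D,\lambda}$, where

$$(f_{D,\lambda},b_{D,\lambda})=\arg\min_{f\in\mathcal H_K,\ b\in\mathbb R}\Big\{\frac1N\sum_{i=1}^N(f(x_i)+b-y_i)^2+\lambda\|f\|_K^2\Big\}.\tag{1}$$

Most of learning theory, including the minimax rates of [3] and the saturation theorem of [9], concerns the algorithm with $b=0$. Whether the difference matters is an old question [13, 18].

Wang, Guo and Wu [22] showed that (1) is equivalent to regularization with a centered kernel, and that centering changes the effective dimension by at most one. They derived minimax rates for (1) under a source condition formulated with the centered kernel. They regard this condition as almost equivalent to the classical one. They also single out the Gaussian kernel, whose space contains no nonzero constant [10], as a case where the offset is an improvement. Unpenalized linear terms and other features are analyzed in [2, 19], and a high-dimensional limit of centered KRR in [6]. To our knowledge, the rate of (1) under the classical source condition has not been determined.

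This paper makes three contributions.

(i) We determine that rate, with matching bounds, and give a necessary and sufficient condition for the offset to be harmless. The two source conditions are almost equivalent only up to a critical exponent.

(ii) We show that the condition for harmlessness fails for every twice continuously differentiable translation invariant kernel with a positive spectral density, under every input density. We compute the critical exponent for the standard kernels. For the Gaussian kernel it takes the worst possible value.

(iii) We prove that, uniformly over kernels, the loss cannot be repaired from the centered kernel alone. We then repair it with the uncentered one.

Several ideas have precedents. Boundary conditions limit the rates of smoothing splines [15], and penalized least squares biases the parametric part of a partial spline [14]. Our repair is a stabilized form of Speckman's estimator [17]. Centering is a rank one perturbation at infinite coupling [7], and critical exponents arise when subspaces of codimension one are interpolated [8]. Membership of constants in $\mathcal H_K$ is studied in [4]. The regularity estimate in Section 6.2 uses the translation method of [16].

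Section 2 states the results. Section 3 studies the approximation error and Section 4 the sample error. The theorems are proved in Section 5 for general kernels and in Section 6 for translation invariant kernels. Section 7 concludes.

## 2 Algorithms and main results

We assume that $K$ is measurable, $\mathcal H_K$ is separable, and $\kappa^2=\sup_xK(x,x)<\infty$. The integral operator $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$ is assumed injective on $L^2_{\rho_X}$, which means that $\mathcal H_K$ is dense. The regression function satisfies $|f_\rho|\le M$, and $\mathrm{Var}(y|x)=\sigma^2>0$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$. Constants, including those implied by $\asymp$, do not depend on $N$ or $\lambda$.

Let $P$ be the orthogonal projection onto the constants and write $\bar f=(I-P)f$. The centered kernel is

$$\bar K(x,x')=\langle K_x-\mathbb EK_\xi,\ K_{x'}-\mathbb EK_\xi\rangle_K,\qquad \xi\sim\rho_X,$$

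and $L_{\bar K}=(I-P)L_K(I-P)$. The eigenvalues of the two operators interlace, $\mu_j\ge\bar\mu_j\ge\mu_{j+1}$ [22, Theorem 3.1]. The classical and the centered source conditions with exponent $r$ are

$$f_\rho\in L_K^r(L^2_{\rho_X}),\tag{2}$$

$$\bar f_\rho\in L_{\bar K}^r(L^2_{\rho_X}).\tag{3}$$

Put $\mathcal N(\lambda)=\sum_j\mu_j/(\mu_j+\lambda)$ and $\mathcal M(\lambda)=\#\{j:\mu_j\ge\lambda\}$. Both are of order $\lambda^{-s}$ as $\lambda\downarrow0$ under the capacity condition

$$\mu_j\asymp j^{-1/s},\qquad 0<s<1.\tag{4}$$

Under (2) and (4) with $\frac12\le r\le1$, the minimax squared error is of order $N^{-2r/(2r+s)}$; see [3].

We compare the two algorithms at their best. Let

$$\bar{\mathcal E}_N(f_\rho)=\inf_{\lambda>0}\mathbb E\|f_{D,\lambda}+b_{D,\lambda}-f_\rho\|_\rho^2,$$

and let $\mathcal E_N(f_\rho)$ be the same quantity for KRR without offset. Define

$$R_\lambda=(L_K+\lambda I)^{-1},\qquad S_\lambda=\lambda R_\lambda,\qquad m(\lambda)=\langle1,R_\lambda1\rangle_\rho,\qquad\psi(\lambda)=\frac{\|S_\lambda1\|_\rho}{m(\lambda)}.$$

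The first theorem concerns individual targets satisfying

$$f_\rho=L_Kg\ \text{ is not constant},\qquad g\in L^2_{\rho_X},\qquad\int g\,d\rho_X\ne0.\tag{5}$$

These are all nonconstant targets obeying (2) with $r=1$, apart from a hyperplane.

**Theorem 2.1.** *Assume (4) and (5), and let $\lambda_N$ be the unique solution of $N\lambda^s\psi(\lambda)^2=1$. Then*

$$\mathcal E_N(f_\rho)\asymp N^{-\frac2{2+s}},\qquad\bar{\mathcal E}_N(f_\rho)\asymp\psi(\lambda_N)^2.$$

*If $L_Ku=1$ has a solution $u\in L^2_{\rho_X}$, the two risks have the same order. Otherwise $\bar{\mathcal E}_N(f_\rho)/\mathcal E_N(f_\rho)\to\infty$.*

The size of the loss depends on the regularity of the constant function. Whenever $\|S_\lambda1\|_\rho=\lambda^{\theta+o(1)}$ as $\lambda\downarrow0$, we have $0\le\theta\le1$, and we set

$$r^*=\max\{\theta,1-\theta\}.$$

**Theorem 2.2.** *Assume (4) and that $\theta$ exists. Let $\frac12\le r\le1$ and $t=\min\{r,r^*\}$.*

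*(i) The worst case risk of (1) is*

$$\sup_{\|g\|_\rho\le1}\bar{\mathcal E}_N(L_K^rg)=N^{-\frac{2t}{2t+s}+o(1)}.$$

*(ii) Condition (2) with exponent $r$ implies (3) with every exponent below $t$. If $r^*<1$, no target obeying (5) satisfies (3) with an exponent above $r^*$.*

*(iii) For every kernel, (3) with exponent $r$ implies that $f_\rho-b$ satisfies (2) with exponent $r$ for some constant $b$.*

Remark: For $r=1$, condition (3) says that $f_\rho=b+L_Kg$ with $\int g\,d\rho_X=0$. The offset therefore admits constants at the cost of a linear constraint, the population form of the constraint $\sum_ic_i=0$ on the coefficients of $f_{D,\lambda}$. The bounds of [22] are not contradicted, but above $r^*$ they cover a smaller class than one would expect.

Now let $X=\mathbb R^d$ and $K(x,x')=k(x-x')$, where the Fourier transform $w=\hat k$ is positive, bounded, continuous and integrable. Let $\rho_X$ have a density $p$. We call $p$ a *convex design* if it vanishes outside a compact convex set $\Omega$ with nonempty interior, and lies between two positive constants on $\Omega$.

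**Theorem 2.3.** *(i) If $k\in C^2$, then $L_Ku=1$ has no solution in $L^2_{\rho_X}$, whatever the density $p$.*

*(ii) Let $K$ be the Matérn kernel, $w(\xi)=(1+|\xi|^2)^{-\alpha}$ with $\alpha>d/2$. In each of the following cases (4) holds with $s=d/(2\alpha)$.*

- *(a) For a convex design, $r^*=\frac12+\frac1{4\alpha}$ and $\psi(\lambda)\asymp\lambda^{r^*}$.*
- *(b) For $p(x)\asymp(1+|x|)^{-\nu}$ with $\nu>2\alpha$, $r^*=\frac12+\frac d{2\nu}$ and $\psi(\lambda)\asymp\lambda^{r^*}$.*
- *(c) For standard normal inputs, $r^*=\frac12$.*

*(iii) If $k\in C^\infty$ and $p$ is a convex design, then $r^*=\frac12$.*

For example, when $\alpha$ is an integer, (5) holds for every smooth function that has nonzero Lebesgue integral and compact support in the interior of $\{p>0\}$. Without offset its risk is of order $N^{-4\alpha/(4\alpha+d)}$. With offset the risk is of order $N^{-(2\alpha+1)/(2\alpha+1+d)}$ in case (a), and equals $N^{-2\alpha/(2\alpha+d)+o(1)}$ in case (c).

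For the Gaussian kernel the loss appears in the leading constant.

**Theorem 2.4.** *Let $K$ be a Gaussian kernel of fixed width on $\mathbb R^d$, let $p$ be a convex design, and assume (5). Then*

$$\bar{\mathcal E}_N(f_\rho)\sim\frac{\sigma^2}{d!\,N}\Big(\frac{\log N}{\log\log N}\Big)^d,\qquad\lim_{N\to\infty}\frac{\bar{\mathcal E}_N(f_\rho)}{\mathcal E_N(f_\rho)}=2^d.$$

The difficulty is not peculiar to (1). Call an algorithm *centered* if its output is a measurable function of $D$, $\rho_X$ and $\bar K$. The empirically centered kernel is determined by $D$ and $\bar K$. Thus the definition covers (1), centered kernel principal component regression and centered kernel partial least squares, each with any tuning based on these inputs.

**Theorem 2.5.** *Assume (4) and Gaussian noise. There are $c,C>0$ such that, for every centered algorithm and all large $N$, the following holds. Some kernel $K'$ with $\bar K'=\bar K$ and $K'(x,x)\le12\kappa^2$ has a leading eigenfunction $f_\rho$, with eigenvalue $4\kappa^2$ and $|f_\rho|\le\frac32$, on which the algorithm has risk at least $cN^{-1/(1+s)}$. On the same target, KRR without offset with kernel $K'$ and $\lambda=N^{-1/(2+s)}$ has risk at most $CN^{-2/(2+s)}$.*

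Dropping the offset is not a remedy. If $f_\rho=b_0+L_Kg$ and a fixed number $b\ne b_0$ is subtracted from the labels, the approximation error is $(b_0-b)S_\lambda1+O(\lambda)$. We propose instead to choose the offset with a smaller penalty than the one used for the fit.

Let $f^b$ be the output of KRR without offset, with parameter $\lambda$, on the labels $y_i-b$. Put $\tau=(\log N)^2/N$ and

$$\tilde b=\arg\min_{b\in\mathbb R}\Big\{\frac1N\sum_{i=1}^N(f^b(x_i)+b-y_i)^2+\tau\|f^b\|_K^2\Big\},\qquad\tilde F_{D,\lambda}=f^{\tilde b}+\tilde b.\tag{6}$$

In terms of the kernel matrix $\mathbb K$,

$$\tilde b=\frac{\mathbf 1^\top W\mathbf y}{\mathbf 1^\top W\mathbf 1},\qquad W=\Big(1-\frac\tau\lambda\Big)A^2+\frac\tau\lambda A,\qquad A=N\lambda(\mathbb K+N\lambda I)^{-1}.$$

Replacing $\tau$ by $\lambda$ gives (1), and replacing it by $0$ gives Speckman's rule [17]. Like (1), the algorithm commutes with shifts of the labels and needs one matrix factorization. Write $\mathcal D(\lambda,b)=\langle f_\rho-b,S_\lambda(f_\rho-b)\rangle_\rho$.

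**Theorem 2.6.** *Uniformly in $\tau\le\lambda\le1$,*

$$\big(\mathbb E\|\tilde F_{D,\lambda}-f_\rho\|_\rho^2\big)^{1/2}\le(1+o(1))\Big[\inf_{b\in\mathbb R}\Big\{2\|S_\lambda(f_\rho-b)\|_\rho+\sqrt{\tfrac\tau\lambda\mathcal D(\lambda,b)}\Big\}+\frac{\sigma(\sqrt{\mathcal N(\lambda)}+1)}{\sqrt N}\Big].$$

*In particular, let $\mathcal N(\lambda)=O(\lambda^{-s})$ with $0<s<1$, and let $0<r\le1$ and $2r+s>1$. If $f_\rho$ satisfies (3), or satisfies (2) up to an additive constant, then $\lambda=N^{-1/(2r+s)}$ gives risk $O(N^{-2r/(2r+s)})$.*

## 3 Centering and the constant function

For $f\in L^2_{\rho_X}$, the minimum of $\|h-f\|_\rho^2+\lambda\|h\|_K^2$ over $h\in\mathcal H_K$ is $\langle f,S_\lambda f\rangle_\rho$. It is attained at $h=L_KR_\lambda f$, with residual $S_\lambda f$. We will repeatedly use

$$\lambda m(\lambda)=\min_h\{\|h-1\|_\rho^2+\lambda\|h\|_K^2\},\qquad -m'(\lambda)=\|R_\lambda1\|_\rho^2\le\frac{m(\lambda)}\lambda,\qquad m(\lambda)\ge\frac1{\kappa^2+\lambda}.\tag{7}$$

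Let $\bar S_\lambda f$ be the residual when an offset is allowed, and let $b_\lambda$ be the optimal offset. Put $u_\lambda=R_\lambda1/m(\lambda)$, so that $\psi(\lambda)=\lambda\|u_\lambda\|_\rho$.

**Lemma 3.1.** *(i) We have $b_\lambda=\langle f,u_\lambda\rangle_\rho$ and*

$$\bar S_\lambda f=S_\lambda(f-b_\lambda)=S_\lambda f-\langle f,R_\lambda1\rangle_\rho\,\lambda u_\lambda=\lambda(L_{\bar K}+\lambda I)^{-1}\bar f.\tag{8}$$

*In particular, $\|S_\lambda f\|_\rho$ and $\|\bar S_\lambda f\|_\rho$ are nondecreasing in $\lambda$.*

*(ii) The function $\psi$ is increasing, $\psi(\lambda)/\lambda$ is nonincreasing, and $\lambda^2\le\psi(\lambda)^2\le\lambda(\kappa^2+\lambda)$. The ratio $\psi(\lambda)/\lambda$ is bounded if and only if $1\in L_K(L^2_{\rho_X})$.*

*(iii) Under (5), $\|S_\lambda f_\rho\|_\rho\asymp\lambda$ and $\|\bar S_\lambda f_\rho\|_\rho\asymp\psi(\lambda)$ as $\lambda\downarrow0$.*

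*Proof.* (i) Minimizing $\langle f-b,S_\lambda(f-b)\rangle_\rho$ over $b$ gives $b_\lambda$ and the first two equalities. The residual $e$ is orthogonal to $1$ and satisfies $(L_K+\lambda I)e=\lambda(f-b_\lambda)$. Applying $I-P$ gives the third.

(ii) The function $u_\lambda$ has mean one, and $(L_K+\lambda I)u_\lambda$ is the constant $1/m(\lambda)$. Applying $I-P$ yields

$$u_\lambda=1-(L_{\bar K}+\lambda I)^{-1}(I-P)L_K1.$$

The two terms are orthogonal. This proves the monotonicity statements and the lower bound. The upper bound follows from (7).

If $\|u_\lambda\|_\rho$ stays bounded as $\lambda\downarrow0$, a weak limit point $u$ has mean one and $L_Ku$ is constant. By injectivity this constant is nonzero. Conversely, $1=L_Ku$ gives $\|R_\lambda1\|_\rho\le\|u\|_\rho$, so $\|u_\lambda\|_\rho$ stays bounded by (7).

(iii) Since $L_KR_\lambda\to I$ strongly, we have $\|S_\lambda f_\rho\|_\rho\sim\lambda\|g\|_\rho$ and $\langle f_\rho,R_\lambda1\rangle_\rho\to\int g\,d\rho_X\ne0$. If $\psi(\lambda)/\lambda\to\infty$, the claim follows from the third expression in (8). Otherwise $\psi(\lambda)\asymp\lambda$. That expression is then $O(\lambda)$, while the fourth has norm at least $\lambda\|\bar f_\rho\|_\rho/(\kappa^2+\lambda)$. □

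**Lemma 3.2.** *If $\theta$ exists, then $\psi(\lambda)=\lambda^{r^*+o(1)}$. Moreover, for $\frac12\le r\le1$,*

$$\|\bar S_\lambda L_K^r\|\le\lambda^{\min\{r,r^*\}+o(1)}.$$

*Proof.* By (7),

$$m(\lambda)=m(1)+\int_\lambda^1\|S_v1\|_\rho^2\,v^{-2}\,dv=\lambda^{-(1-2\theta)_++o(1)}.$$

Since $\theta+(1-2\theta)_+=r^*$, the first claim follows.

The spectral projection of $1$ onto the eigenvalues in $[0,v]$ has norm at most $2\|S_v1\|_\rho$. Splitting the spectrum dyadically gives

$$\|L_K^rR_\lambda1\|_\rho^2\le C\sum_{j\ge0,\ 2^j\lambda\le2\kappa^2}(2^j\lambda)^{2r-2}\|S_{2^j\lambda}1\|_\rho^2\le\lambda^{-2(1-r-\theta)_++o(1)}.$$

By (8), $\|\bar S_\lambda L_K^r\|\le\lambda^r+\psi(\lambda)\|L_K^rR_\lambda1\|_\rho$. If $r+\theta\ge1$, the last term is at most $\lambda^{r^*+o(1)}$. Otherwise $\theta<\frac12$ and $r^*=1-\theta$, and it is at most $\lambda^{r+o(1)}$. □

For a positive operator $T$ and $0<r<1$, the spectral theorem gives

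$$f\in\operatorname{ran}T^r\iff\int_0^\infty\|\lambda(T+\lambda I)^{-1}f\|^2\lambda^{-2r-1}\,d\lambda<\infty.\tag{9}$$

**Lemma 3.3.** *If $\frac12\le r\le1$ and $\bar f\in\operatorname{ran}L_{\bar K}^r$, then $f-b\in\operatorname{ran}L_K^r$ for some $b\in\mathbb R$.*

*Proof.* The case $r=1$ is immediate. The case $r=\frac12$ holds because $L_{\bar K}^{1/2}$ and $(I-P)L_K^{1/2}$ have the same range.

Let $\frac12<r<1$ and $a(\lambda)=\|\bar S_\lambda f\|_\rho=O(\lambda^r)$. Differentiating $\langle f-b_\lambda,R_\lambda1\rangle_\rho=0$ and using (7), we get

$$\Big|\frac{db_\lambda}{d\lambda}\Big|=\frac{|\langle\bar S_\lambda f,R_\lambda1\rangle_\rho|}{\lambda m(\lambda)}\le\frac{a(\lambda)}{\lambda^{3/2}\sqrt{m(\lambda)}}.$$

Hence $b_\lambda$ has a limit $b$ at zero. Since $m$ decreases and $\|S_\lambda1\|_\rho\le\sqrt{\lambda m(\lambda)}$,

$$\|S_\lambda(f-b)\|_\rho\le a(\lambda)+|b_\lambda-b|\,\|S_\lambda1\|_\rho\le a(\lambda)+\int_0^1a(\lambda v)v^{-3/2}\,dv.$$

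Take norms in $L^2(\lambda^{-2r-1}d\lambda)$. By Minkowski's inequality, the last term has norm at most $\int_0^1v^{r-3/2}dv$ times that of $a$. Now apply (9). □

## 4 Lemmas on the sample error

We treat both algorithms together. An admissible pair is any $F=(f,b)\in\mathcal H_K\oplus\mathbb R$ for (1), and any pair with $b=0$ for KRR without offset. We write $F(x)=f(x)+b$, denote the empirical $L^2$ norm by $\|\cdot\|_{\mathbf x}$, and introduce the Hilbert norms

$$\|F\|_\lambda^2=\|F\|_\rho^2+\lambda\|f\|_K^2,\qquad\|F\|_{\lambda,\mathbf x}^2=\|F\|_{\mathbf x}^2+\lambda\|f\|_K^2.$$

The value $F(x)$ differs from any average of $F$ by at most $2\kappa\|f\|_K$. Therefore

$$F(x)^2\le B_\lambda\min\{\|F\|_\lambda^2,\|F\|_{\lambda,\mathbf x}^2\},\qquad B_\lambda=1+4\kappa^2/\lambda.\tag{10}$$

Let $F^0$ be the output on the noiseless labels $f_\rho(x_i)$. By linearity in the labels, the risk equals $\mathcal B_\lambda^2+\mathcal V_\lambda$. Here $\mathcal B_\lambda^2=\mathbb E\|F^0-f_\rho\|_\rho^2$, and $\mathcal V_\lambda$ is the expected squared norm of the output on pure noise. Let $F_\lambda$ be the population solution and $e_\lambda=f_\rho-F_\lambda$, so that $e_\lambda$ is $\bar S_\lambda f_\rho$ or $S_\lambda f_\rho$.

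Lemmas 4.1–4.4 do not use injectivity, and their error terms depend on the kernel only through an upper bound for $\kappa$.

**Lemma 4.1.** *Let $\epsilon=(\log N)^{-1/4}$, and let $\mathcal A$ be the event that*

$$\big|\|F\|_{\mathbf x}^2-\|F\|_\rho^2\big|\le\epsilon\|F\|_\tau^2\quad\text{for all }F\in\mathcal H_K\oplus\mathbb R.\tag{11}$$

*Then $\mathbb P(\mathcal A^c)=O(N^{-q})$ for every $q$.*

*Proof.* We use the operator Bernstein inequality [20, Theorem 7.7.1], which extends to separable Hilbert spaces as in [11]. It states that if $Z_i$ are independent, centered and self-adjoint, with $\|Z_i\|\le B$ and $\sum_i\mathbb EZ_i^2\preceq V$, then for $v\ge\|V\|^{1/2}+B/3$,

$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge v\Big)\le\frac{8\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{v^2/2}{\|V\|+Bv/3}\Big).$$

Let $z_x$ represent evaluation at $x$ in the norm $\|\cdot\|_\tau$, and let $\Sigma=\mathbb Ez_x\otimes z_x$. Then $\|z_x\|_\tau^2\le B_\tau$, $\|\Sigma\|=1$ and $\operatorname{Tr}\Sigma\le B_\tau$. Take $Z_i=z_{x_i}\otimes z_{x_i}-\Sigma$, $V=NB_\tau\Sigma$ and $v=N\epsilon$. For large $N$ the probability is at most

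$$8B_\tau\exp\big(-N\epsilon^2/(3B_\tau)\big)\le CN\exp\big(-c(\log N)^{3/2}\big).\qquad\square$$

**Lemma 4.2.** *Uniformly in $\lambda\ge\tau$, and for either of the norms $\|\cdot\|_\lambda$ and $\|\cdot\|_{\lambda,\mathbf x}$,*

$$\big(\mathbb E\|F^0-F_\lambda\|^2\big)^{1/2}\le o(1)\|e_\lambda\|_\rho+O(MN^{-2}).$$

*Consequently, $\mathcal B_\lambda=(1+o(1))\|e_\lambda\|_\rho+O(MN^{-2})$.*

*Proof.* The two normal equations give, for admissible $G$,

$$\langle F^0-F_\lambda,G\rangle_{\lambda,\mathbf x}=\langle e_\lambda,G\rangle_{\mathbf x}-\langle e_\lambda,G\rangle_\rho=:\zeta(G).$$

By independence and (10), the norm of $\zeta$ dual to $\|\cdot\|_\lambda$ satisfies $\mathbb E\|\zeta\|^2\le B_\lambda\|e_\lambda\|_\rho^2/N$. Note that $B_\lambda/N\le B_\tau/N\to0$. On $\mathcal A$, taking $G=F^0-F_\lambda$ bounds both norms of $G$ by $2\|\zeta\|$ for large $N$.

In any event $\|F^0\|_{\lambda,\mathbf x}\le M$ and $\|F_\lambda\|_\lambda\le M$. By (10), both norms of $G$ are thus at most $2M\sqrt{1+B_\tau}$. Lemma 4.1 now controls the contribution of $\mathcal A^c$. □

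The next lemma adapts the leave-one-out argument of [12].

**Lemma 4.3.** *For every $\lambda>0$,*

$$\mathcal V_\lambda\le\Big(1+\frac{B_\lambda}N\Big)\frac{\sigma^2(\mathcal N(\lambda)+1)}N,$$

*and $\mathcal N(\lambda)+1$ may be replaced by $\mathcal N(\lambda)$ when there is no offset. If $f_\rho\in\mathcal H_K$, then $\mathcal B_\lambda^2\le(1+B_\lambda/N)^2\lambda\|f_\rho\|_K^2$.*

*Proof.* Add an independent point $x_{N+1}$. Let $H$ be the hat matrix of least squares on all $N+1$ points with penalty $N\lambda\|f\|_K^2$. By (10),

$$a:=\sup_F\frac{F(x_{N+1})^2}{N\|F\|_{\lambda,\mathbf x}^2}\le\frac{B_\lambda}N.$$

The conditional variance of the original prediction at $x_{N+1}$ is at most $\sigma^2a$. The Sherman–Morrison formula gives $a=(1+a)H_{N+1,N+1}$. By exchangeability,

$$\mathcal V_\lambda\le\sigma^2(1+B_\lambda/N)\,\mathbb E\operatorname{Tr}H/(N+1).$$

Without offset, $\operatorname{Tr}H$ is a concave function of $\sum_{i\le N+1}K_{x_i}\otimes K_{x_i}$, and Jensen's inequality gives $\mathbb E\operatorname{Tr}H\le\frac{N+1}N\mathcal N(\lambda)$. The offset adds $\mathbf 1^\top(I-H)^2\mathbf 1/\mathbf 1^\top(I-H)\mathbf 1\le1$ to this trace.

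The Sherman–Morrison formula also shows that $f_\rho(x_{N+1})-F^0(x_{N+1})$ is $1+a$ times the last residual of the enlarged noiseless fit. The squared residuals of that fit sum to at most $N\lambda\|f_\rho\|_K^2$. Exchangeability finishes the proof. □

**Lemma 4.4.** *Fix $T\ge4$. Uniformly in $\lambda_0\ge\tau$ and $0<\lambda\le\lambda_0$,*

$$\mathcal V_\lambda\ge\big(1-T^{-1/2}-o(1)\big)^2\,\frac{\sigma^2\mathcal M(T\lambda_0)}N.$$

*Proof.* Let $\Lambda:(\mathbb R^N,\|\cdot\|_{\mathbf x})\to L^2_{\rho_X}$ map labels to predictions. Then $\mathcal V_\lambda=\sigma^2\mathbb E\|\Lambda\|_{HS}^2/N$.

Let $U\subset\mathcal H_K$ be spanned by the eigenfunctions with $\mu_j\ge T\lambda_0$. For $h\in U$, let $F$ be the output on the labels $h(x_i)$. The objective has value $\lambda\|h\|_K^2$ at $(h,0)$, so $\|F-(h,0)\|_{\lambda,\mathbf x}^2\le\lambda\|h\|_K^2$. Multiplying by $\lambda_0/\lambda\ge1$ gives

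$$\|F-(h,0)\|_{\lambda_0,\mathbf x}^2\le\lambda_0\|h\|_K^2\le\|h\|_\rho^2/T.$$

On $\mathcal A$ it follows that $\|F-h\|_\rho^2\le\|h\|_\rho^2/(T(1-\epsilon))$, and also $\|h\|_{\mathbf x}^2\le(1+2\epsilon)\|h\|_\rho^2$. Thus sampling is injective on $U$, and $\Lambda$ has $\dim U$ singular values of size at least $1-T^{-1/2}-o(1)$. □

**Proposition 4.5.** *Assume (4). For large $N$ and $\tau\le\lambda_0\le\mu_1/4$,*

$$c\min\Big\{\|e_{\lambda_0}\|_\rho^2,\frac{\lambda_0^{-s}}N\Big\}-O(N^{-4})\le\inf_{\lambda>0}(\mathcal B_\lambda^2+\mathcal V_\lambda)\le C\Big(\|e_{\lambda_0}\|_\rho^2+\frac{\lambda_0^{-s}}N\Big).$$

*Proof.* For the upper bound, take $\lambda=\lambda_0$ in Lemmas 4.2 and 4.3. For the lower bound, use Lemma 4.4 with $T=4$ when $\lambda\le\lambda_0$. When $\lambda>\lambda_0$, use Lemma 4.2 and the monotonicity of $\|e_\lambda\|_\rho$. □

## 5 Error analysis for general kernels

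### 5.1 Rates with offset

*Proof of Theorem 2.1.* By Lemma 3.1(ii), $\lambda_N$ is well defined, tends to zero, and is at least $cN^{-1/(1+s)}$, which exceeds $\tau$ for large $N$. Apply Proposition 4.5 and Lemma 3.1(iii), with $\lambda_0=N^{-1/(2+s)}$ for KRR without offset and $\lambda_0=\lambda_N$ for (1). This gives both rates. Moreover,

$$\frac{\bar{\mathcal E}_N(f_\rho)}{\mathcal E_N(f_\rho)}\asymp(N\lambda_N^{2+s})^{-\frac s{2+s}}=\Big(\frac{\psi(\lambda_N)}{\lambda_N}\Big)^{\frac{2s}{2+s}}.$$

The dichotomy follows from Lemma 3.1(ii). □

*Proof of Theorem 2.2.* (i) The targets are uniformly bounded by $\kappa^{2r}$. The upper bound follows from Lemma 3.2 and Proposition 4.5 with $\lambda_0=N^{-1/(2t+s)}$.

If $r>r^*$, take for $g$ a unit eigenfunction of $L_K$ with nonzero mean. One exists because the eigenfunctions are complete, and it is not constant because $r^*<1$. Theorem 2.1 and Lemma 3.2 give the lower bound.

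If $r\le r^*$, choose two orthonormal eigenfunctions with eigenvalues of order $\lambda_0$. Their span contains a unit vector $g$ with $\langle L_K^rg,R_{\lambda_0}1\rangle_\rho=0$. By (8), $\|\bar S_{\lambda_0}L_K^rg\|_\rho=\|S_{\lambda_0}L_K^rg\|_\rho\asymp\lambda_0^r$, and Proposition 4.5 applies.

(ii) The first statement follows from Lemma 3.2 and (9). For the second, (3) with an exponent $r'\in(r^*,1]$ would give $\|\bar S_\lambda f_\rho\|_\rho=O(\lambda^{r'})$. This contradicts Lemmas 3.1(iii) and 3.2.

(iii) This is Lemma 3.3. □

### 5.2 A lower bound for centered algorithms

*Proof of Theorem 2.5.* Let $\bar\phi_j$ be orthonormal eigenfunctions of $L_{\bar K}$ with eigenvalues $\bar\mu_j>0$. For $\omega\in\{-1,1\}^J$, put

$$f_\omega=\delta\sum_{j\le J}\omega_j\bar\phi_j,\qquad\delta=\frac\sigma{2\sqrt N},\qquad J=\lfloor c_1N^{s/(1+s)}\rfloor.$$

By interlacing and (4), $\|f_\omega\|_{\bar K}\le1/(4\kappa)$ if $c_1$ is small. Hence $|f_\omega|\le\frac12$ and $\|f_\omega\|_\rho\le\frac14$. Define

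$$v=(4\kappa^2I-L_{\bar K})f_\omega,\qquad a=4\kappa^2-\langle v,f_\omega\rangle_\rho,\qquad K_\omega(x,x')=\bar K(x,x')+v(x)+v(x')+a.$$

We have $\|v\|_{\bar K}\le\kappa$ and $\frac{15}4\kappa^2\le a\le4\kappa^2$. Therefore

$$K_\omega(x,x')=\langle\bar K_x+v,\bar K_{x'}+v\rangle_{\bar K}+(a-\|v\|_{\bar K}^2)$$

is positive semidefinite, and $K_\omega(x,x)\le12\kappa^2$. Centering removes functions of one variable, so $\bar K_\omega=\bar K$. Since $v$ and $f_\omega$ have mean zero,

$$L_{K_\omega}(1+f_\omega)=L_{\bar K}f_\omega+v+\langle v,f_\omega\rangle_\rho+a=4\kappa^2(1+f_\omega).$$

By interlacing, $4\kappa^2$ is the leading eigenvalue, and the effective dimension of $K_\omega$ is at most $1+\mathcal N(\lambda)$. Lemmas 4.2 and 4.3 give the upper bound for KRR without offset, uniformly in $\omega$.

A centered algorithm is the same function of $D$ for all $\omega$. When two sign vectors differ in one coordinate, the corresponding laws of $D$ have Kullback–Leibler divergence $N(2\delta)^2/(2\sigma^2)=\frac12$. Their total variation distance is therefore at most $\frac12$. By Assouad's lemma [21, Theorem 2.12], any estimator of $\omega$ then makes at least $J/4$ sign errors in expectation for some $\omega$.

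Apply this to the signs of the coefficients of the output along $\bar\phi_1,\dots,\bar\phi_J$. Each error contributes at least $\delta^2$ to the squared loss. The risk is thus at least $J\delta^2/4\ge cN^{-1/(1+s)}$. □

### 5.3 The modified offset

*Proof of Theorem 2.6.* Fix $b$, put $g=f_\rho-b$, and let $\mathbf g$ be its vector of sampled values. For $\mathbf z\in\mathbb R^N$, let $f_{\mathbf z}$ be the output of KRR without offset on the labels $\mathbf z$. Then

$$Q(\mathbf z):=\|\mathbf z-f_{\mathbf z}\|_{\mathbf x}^2+\tau\|f_{\mathbf z}\|_K^2=\frac1N\mathbf z^\top W\mathbf z,\qquad0\prec W\preceq I.$$

Let $G$ be the pair $(-f_{\mathbf 1},1)$. By linearity,

$$\tilde F_{D,\lambda}=f^b+b+(\tilde b-b)G,\qquad\|G\|_{\tau,\mathbf x}^2=Q(\mathbf 1).$$

The Cauchy–Schwarz inequality and $W^2\preceq W$ give

$$Q(\mathbf 1)\,\mathbb E[(\tilde b-b)^2|\mathbf x]=\frac{(\mathbf 1^\top W\mathbf g)^2+\sigma^2\mathbf 1^\top W^2\mathbf 1}{N\,\mathbf 1^\top W\mathbf 1}\le Q(\mathbf g)+\frac{\sigma^2}N.$$

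On $\mathcal A$ we have $\|G\|_\rho^2\le Q(\mathbf 1)/(1-\epsilon)$. In any event $\|G\|_\rho^2\le B_\tau Q(\mathbf 1)$ and $Q(\mathbf g)\le\|g\|_\infty^2$. Therefore

$$\big(\mathbb E\|(\tilde b-b)G\|_\rho^2\big)^{1/2}\le(1+o(1))\Big(\sqrt{\mathbb EQ(\mathbf g)}+\frac\sigma{\sqrt N}\Big)+O(\|g\|_\infty N^{-2}).$$

Put $g_\lambda=L_KR_\lambda g$, so that $\lambda\|g_\lambda\|_K^2\le\mathcal D(\lambda,b)$. By the triangle inequality,

$$\sqrt{Q(\mathbf g)}\le\|g-g_\lambda\|_{\mathbf x}+\sqrt\tau\|g_\lambda\|_K+\|f_{\mathbf g}-g_\lambda\|_{\lambda,\mathbf x}.$$

Apply Lemmas 4.2 and 4.3 to the target $g$. Up to terms $O(\|g\|_\infty N^{-2})$, they yield

$$\sqrt{\mathbb EQ(\mathbf g)}\le(1+o(1))\|S_\lambda g\|_\rho+\sqrt{\tfrac\tau\lambda\mathcal D(\lambda,b)},$$

$$\big(\mathbb E\|f^b+b-f_\rho\|_\rho^2\big)^{1/2}\le(1+o(1))\big(\|S_\lambda g\|_\rho+\sigma\sqrt{\mathcal N(\lambda)/N}\big).$$

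The remainders are absorbed uniformly in $b$, because $\|g\|_\infty\le2M+\|g\|_\rho$ and $\mathcal D(\lambda,b)/\lambda\ge\|g\|_\rho^2/(1+\kappa^2)$. Adding the estimates proves the inequality.

For the rate, take $b$ to be the additive constant under (2), and $b=b_\lambda$ under (3). In both cases $\|S_\lambda(f_\rho-b)\|_\rho=O(\lambda^r)$ and $\mathcal D(\lambda,b)=O(\lambda^{\min\{2r,1\}})$. Since $2r+s>1$, the stated $\lambda$ exceeds $\tau$ for large $N$. Hence $\tau\mathcal D(\lambda,b)/\lambda=O(\tau+\lambda^{2r})=O(\lambda^{2r})$. □

## 6 Error analysis for translation invariant kernels

In this section $\|h\|_K^2=(2\pi)^{-d}\int|\hat h|^2/w$.

### 6.1 Smooth kernels

If $k\in C^2$ and $h=L_Ku$ with $u\in L^2_{\rho_X}$, then $h\in C^2(\mathbb R^d)$ and

$$-\langle\Delta h,u\rangle_\rho=(2\pi)^{-d}\int|\xi|^2\,\frac{|\hat h(\xi)|^2}{w(\xi)}\,d\xi=:\mathcal G(h).\tag{12}$$

*Proof of Theorem 2.3 (i).* Suppose $h=1$ almost everywhere on $\{p>0\}$. The gradient of a $C^1$ function vanishes almost everywhere on each level set. Using this twice gives $\Delta h=0$ almost everywhere on $\{p>0\}$. Then (12) forces $h=0$, a contradiction. □

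*Proof of Theorem 2.3 (iii).* Fix an integer $q>2$. Choose a real function $\chi$ with $\hat\chi\in C_c^\infty$ and $\chi(x)=1+O(|x|^q)$. Testing (7) with $\chi(\cdot/T)$, $T\ge1$, gives $\lambda m(\lambda)\le C(T^{-2q}+\lambda T^d)$. Since $q$ is arbitrary, $m(\lambda)=\lambda^{-o(1)}$. By (7), $\|S_\lambda1\|_\rho\le\lambda^{1/2-o(1)}$.

For the reverse bound, let $h=L_KR_\lambda1$ and $e=1-h$. Then $e=S_\lambda1$ in $L^2_{\rho_X}$ and $\|h\|_K^2\le m(\lambda)$. For small $\lambda$ we have $\|h\|_\infty\ge\frac12$. Splitting the Fourier integral at $|\xi|=T$ and using Cauchy–Schwarz gives, for any $T>0$,

$$\tfrac12\le C\big(T^{d/2}\sqrt{m(\lambda)}+T^{-1}\sqrt{\mathcal G(h)}\big).$$

With $T$ a small multiple of $m(\lambda)^{-1/d}$, this yields $\mathcal G(h)\ge c\,m(\lambda)^{-2/d}$.

Smoothness of $k$ gives $\|e\|_{H^q(\Omega)}\le C\sqrt{m(\lambda)}$. We also have the interpolation inequality [1, Theorem 5.2]

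$$\|e\|_{H^2(\Omega)}\le C\|e\|_{L^2(\Omega)}^{1-2/q}\|e\|_{H^q(\Omega)}^{2/q}.$$

By (12), therefore,

$$c\,m(\lambda)^{-2/d}\le\mathcal G(h)=\lambda^{-1}\langle\Delta e,e\rangle_\rho\le C\lambda^{-1}\|e\|_\rho^{2-2/q}m(\lambda)^{1/q}.$$

As $q$ is arbitrary, $\|e\|_\rho\ge\lambda^{1/2+o(1)}$. Thus $\theta=\frac12$. □

### 6.2 Matérn kernels

Here $\mathcal H_K=H^\alpha(\mathbb R^d)$. For a convex design, (4) with $s=d/(2\alpha)$ expresses the fact that the embedding $H^\alpha(\Omega)\to L^2(\Omega)$ has singular values of order $j^{-\alpha/d}$ [5].

In cases (b) and (c), restricting $\rho_X$ to a cube gives the lower bound in (4). For the upper bound, write $\Sigma=\int K_x\otimes K_x\,d\rho_X=\sum_Q\Sigma_Q$, summing over the cubes of the unit lattice. Then

$$\mathcal N(\lambda)=\sum_Q\operatorname{Tr}\Sigma_Q(\Sigma+\lambda I)^{-1}\le\sum_Q\operatorname{Tr}\Sigma_Q(\Sigma_Q+\lambda I)^{-1}\le C\lambda^{-s}\sum_Q(\sup_Qp)^s.$$

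The last sum is finite, and $\mathcal M\le2\mathcal N$. So (4) holds in all three cases.

For case (a), translate so that $\Omega$ contains a closed ball $B(0,a)$. Let $h_t$ be the function of minimal norm equal to $1$ on $t\Omega$, and put $\Gamma(t)=\|h_t\|_K^2$.

**Lemma 6.1.** *As $\ell\downarrow0$, $\|h_1-h_{1-\ell}\|_K^2\asymp\ell$. Moreover, $\|h_1-h_1(\cdot-v)\|_K^2\le C|v|$ for all $v\in\mathbb R^d$.*

*Proof.* The function $h_t$ is orthogonal to all functions vanishing on $t\Omega$. Hence

$$\|h_{t'}-h_t\|_K^2=\Gamma(t')-\Gamma(t)\qquad(t'\ge t).\tag{13}$$

For $t=1+|v|/a$, convexity shows that $t\Omega$ contains both $\Omega$ and $\Omega+v$. By the same orthogonality, $h_1$ and $h_1(\cdot-v)$ are both at squared distance $\Gamma(t)-\Gamma(1)$ from $h_t$. Thus

$$\|h_1-h_1(\cdot-v)\|_K^2\le4\big(\Gamma(1+|v|/a)-\Gamma(1)\big).\tag{14}$$

After a dilation, $\Gamma(t)$ is the minimum of $\langle M_th,h\rangle_K$ over the fixed closed affine space $\{h=1\text{ on }\Omega\}$, where $M_t$ is the Fourier multiplier

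$$t^d\Big(\frac{1+|\xi|^2/t^2}{1+|\xi|^2}\Big)^\alpha.$$

These operators are positive, boundedly invertible, and smooth in $t$ in operator norm. Solving the normal equation shows that $\Gamma$ is smooth.

We claim that $\Gamma'(1)>0$. Otherwise, since $\Gamma'\ge0$ everywhere, $\Gamma'(1)=\Gamma''(1)=0$. Then (14) gives $\|h_1-h_1(\cdot-v)\|_K=o(|v|)$. By Fatou's lemma $\int|\xi|^2|\hat h_1|^2/w=0$, so $h_1=0$, which is impossible. Both assertions now follow from (13) and (14). □

*Proof of Theorem 2.3 (ii)(a).* Since $\langle h_1,L_Ku\rangle_K=\int u\,d\rho_X$, we have

$$E(\lambda):=\min_{u\in L^2_{\rho_X}}\big\{\|h_1-L_Ku\|_K^2+\lambda\|u\|_\rho^2\big\}=\Gamma(1)-m(\lambda).\tag{15}$$

Put $\ell=\lambda^{1/(2\alpha)}$. We show that $E(\lambda)\asymp\ell$.

*Upper bound.* Let $\varphi$ be a smooth probability density supported in $B(0,a)$, and let $\varphi_\ell=\ell^{-d}\varphi(\cdot/\ell)$. By minimality, the distribution $(I-\Delta)^\alpha h_{1-\ell}$ is supported in $(1-\ell)\Omega$. Its convolution with $\varphi_\ell$ is therefore supported in $\Omega$. Let $u$ be this convolution divided by $p$. Then $L_Ku=\varphi_\ell*h_{1-\ell}$, and Lemma 6.1 gives

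$$\|h_1-L_Ku\|_K\le\|h_1-\varphi_\ell*h_1\|_K+\|h_1-h_{1-\ell}\|_K\le C\sqrt\ell.$$

By Plancherel's identity and the rapid decay of $\hat\varphi$,

$$\lambda\|u\|_\rho^2\le C\int\min\{1,\ell^{2\alpha}(1+|\xi|^2)^\alpha\}\frac{|\hat h_{1-\ell}|^2}w.$$

After enlarging $C$, we may replace $h_{1-\ell}$ by $h_1$ here at the additive cost $O(\ell)$. Averaging the translation estimate of Lemma 6.1 over $|v|\le1/T$ gives $\int_{|\xi|\ge T}|\hat h_1|^2/w\le C/T$. Since $2\alpha>1$, a dyadic decomposition yields

$$\lambda\|u\|_\rho^2\le C\ell+C\ell^{2\alpha}\sum_{1\le2^j\le1/\ell}2^{j(2\alpha-1)}\le C'\ell.$$

*Lower bound.* The function $\phi=h_1-h_{1-\ell}$ vanishes on $(1-\ell)\Omega$. Fix an integer $q\ge\alpha$ and a finite $a$-net $V$ of $-2\Omega$, and assume $2q\ell\le1$. Given $x\in\Omega$, choose $v=-2x+z\in V$ with $|z|\le a$. For $1\le j\le q$,

$$x+j\ell v=(1-2j\ell)x+j\ell z\in(1-j\ell)\Omega\subset(1-\ell)\Omega.$$

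Thus $\phi(x)$ equals, up to sign, the $q$th forward difference of $\phi$ at $x$ with step $\ell v$. By Plancherel's identity, each of these finitely many differences has $L^2$ norm at most $C\ell^\alpha\|\phi\|_K$. Hence $\|\phi\|_\rho\le C\sqrt\lambda\|\phi\|_K$.

Since $\phi$ is orthogonal to $h_{1-\ell}$, every $u$ satisfies

$$\|\phi\|_K^2=\langle\phi,h_1-L_Ku\rangle_K+\langle\phi,u\rangle_\rho\le\|\phi\|_K\big(\|h_1-L_Ku\|_K+C\sqrt\lambda\|u\|_\rho\big).$$

Lemma 6.1 now gives $E(\lambda)\ge c\|\phi\|_K^2\ge c'\ell$.

*Conclusion.* The function $E$ is nonnegative and concave, and $E'(\lambda)=\|R_\lambda1\|_\rho^2$. For $T>1$,

$$\frac{E(T\lambda)-E(\lambda)}T\le\lambda E'(\lambda)\le E(\lambda).$$

A large fixed $T$ gives $\lambda E'(\lambda)\asymp\lambda^{1/(2\alpha)}$, that is, $\|S_\lambda1\|_\rho\asymp\lambda^{1/2+1/(4\alpha)}$. By (7) and (15), $m(\lambda)\asymp1$. This proves (a). □

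*Proof of Theorem 2.3 (ii)(b) and (c).* Since $\|h\|_K\ge\|h\|_{L^2(\mathbb R^d)}$, pointwise minimization in (7) gives a lower bound for $m$.

For an upper bound, use $h=1_{B(0,T+1)}*\varphi$, where $\varphi$ is a smooth probability density supported in the unit ball. The normalized squared Fourier transform of the indicator is an approximate identity as $T\to\infty$. The function $|\hat\varphi|^2/w$ is bounded, continuous, and equal to one at zero. Hence $\|h\|_K^2\sim|B(0,T)|$, and

$$\int\frac{p}{p+\lambda}\,dx\le m(\lambda)\le(1+o(1))|B(0,T)|+\frac{\rho_X(|x|>T)}\lambda.\tag{16}$$

In case (b), take $T=\lambda^{-1/\nu}$ to get $m(\lambda)\asymp\lambda^{-d/\nu}$. Convexity gives $-\lambda m'(\lambda)\ge(m(\lambda)-m(C\lambda))/C\ge c\,m(\lambda)$ for a large fixed $C$. Together with (7), this shows $\|S_\lambda1\|_\rho^2\asymp\lambda m(\lambda)$. Thus $\theta=\frac12-\frac d{2\nu}$ and $\psi(\lambda)\asymp\lambda^{1-\theta}$.

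In case (c), take $T=\sqrt{2\log(1/\lambda)}$. The last term of (16) is $O(T^{d-2})$, so $m(\lambda)\sim c_d(\log(1/\lambda))^{d/2}$. For fixed $\delta>0$ and small $\lambda$, it follows that

$$1\le m(\lambda^{1+\delta})-m(\lambda)=\int_{\lambda^{1+\delta}}^\lambda\|S_v1\|_\rho^2\,v^{-2}\,dv\le\lambda^{-1-\delta}\|S_\lambda1\|_\rho^2.$$

Also $\|S_\lambda1\|_\rho^2\le\lambda m(\lambda)$. Hence $\theta=\frac12$. □

### 6.3 The Gaussian kernel

*Proof of Theorem 2.4.* After a dilation and a translation, $K(x,x')=e^{-|x-x'|^2/2}$ and $\Omega$ contains a cube centered at zero. The functions $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$ form an orthonormal basis of $\mathcal H_K$. Let $J_n=\binom{n+d}d$. Discarding the terms with $|\beta|>n$ shows that $\sum_{j>J_n}\mu_j\le C^n/n!$.

If $h=e^{-|x|^2/2}\sum_{|\beta|\le n}a_\beta x^\beta$, expansion in Legendre polynomials on the cube gives $\sum a_\beta^2\le C^n\|h\|_\rho^2$. Hence $\|h\|_K^2\le n!\,C^n\|h\|_\rho^2$, and the min-max principle gives $\mu_{J_n}\ge C^{-n}/n!$. Since $\log n!\sim n\log n$, the two eigenvalue estimates imply

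$$\mathcal M(\lambda)\sim\mathcal N(\lambda)\sim\frac1{d!}\Big(\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\Big)^d.$$

Write $v_N=\frac{\sigma^2}{d!\,N}(\log N/\log\log N)^d$. For (1), Lemma 4.3 with $\lambda=(\log\log N)/N$ gives risk at most $(1+o(1))v_N$.

For the lower bound, fix a small $\delta>0$ and put $\lambda_0=N^{-1+\delta}$. If $\lambda\ge\lambda_0$, Theorem 2.3(iii) and Lemmas 3.1, 3.2 and 4.2 give $\mathcal B_\lambda^2\ge N^{-1+\delta-o(1)}$, which exceeds $v_N$ for large $N$. If $\lambda\le\lambda_0$, Lemma 4.4 gives

$$\mathcal V_\lambda\ge(1-o(1))(1-T^{-1/2})^2(1-\delta)^dv_N.$$

Letting $T\to\infty$ and $\delta\to0$ proves $\bar{\mathcal E}_N(f_\rho)\sim v_N$.

Without offset, $\|e_\lambda\|_\rho\asymp\lambda$. Lemmas 4.2 and 4.3 with $\lambda=N^{-1/2}$ give risk at most $(2^{-d}+o(1))v_N$. The preceding lower bound argument with $\lambda_0=N^{-1/2+\delta}$ gives the matching estimate. □

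## 7 Conclusions and discussions

Centering barely moves the eigenvalues of the integral operator, but it can change the source spaces substantially. The offset preserves the best rate of KRR exactly when $L_Ku=1$ is solvable in $L^2_{\rho_X}$.

This equation is solvable for dot product kernels on a sphere whenever the input density is bounded below, since $L_K(1/p)$ is then a nonzero constant. In that setting, centering a neural tangent kernel does not change these rates, which bears on a question raised in [22]. For the Euclidean kernels studied here the equation is not solvable, and the usual offset loses accuracy on smooth targets. Algorithm (6) keeps the invariance under label shifts and restores the rates. For $d\ge3$, Theorem 2.6 with $\lambda=N^{-1/2}$ shows that it also removes the factor $2^d$ in Theorem 2.4.

Theorems 2.1–2.4 concern the least squares loss, a fixed kernel, and a parameter $\lambda$ that may depend on $\rho$ and $N$ but not on the sample. They do not cover a bandwidth that changes with $N$. Theorem 2.5 allows arbitrary tuning, but its lower bound is over a family of kernels with a common centering. It would be interesting to find the critical exponent for other losses, and for an unregularized space of polynomials, where $m(\lambda)$ becomes a matrix.
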